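# Attribute Ordering in Sequential Search: An Optimal Rule for Ranked Attributes with Aligned Costs, and PSPACE-Hardness in General

Claude

*Autonomous unpublished manuscript*

A decision maker meets options one at a time and pays to inspect their attributes before selecting or rejecting each. Lim, Bearden, and Smith analyzed this problem for a prescribed inspection order and asked how the order should be chosen. We prove that one fixed order is optimal among all adaptive policies when the attributes are independent, option value is nondecreasing in them, they can be ranked by a pairwise test, and higher-ranked attributes cost no more to inspect. In particular, suppose that value is an integrable nondecreasing function of a positively weighted sum of i.i.d. scores, and that costs are equal. Then inspecting by decreasing weight is optimal for every score distribution, number of attributes, horizon, and status quo. If either the ranking condition or the cost condition is dropped, exact optimization becomes PSPACE-hard, even for one option with a linear value function whose weights are given in binary. This holds for fair binary attributes with nearly equal costs, and for nearly fair binary attributes with equal costs. The same hardness holds for sequential testing of linear threshold functions.

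*Key words:* multiattribute search; inspection order; dispersive order; sequential testing; computational complexity

## 1. Introduction

This paper concerns a decision maker (DM) who examines options one after another, pays to learn their attributes, and is free to decide which attribute to learn next. Think of a firm screening job applicants. It can arrange an interview, set a technical test, or call references. After each step it can hire, move on, or keep investigating. The natural advice is to begin with whatever matters most. Yet the best next step could depend on earlier results, on the number of applicants still waiting, and on the quality of the incumbent.

Lim et al. (2006), building on MacQueen (1964), formulated this situation as the Sequential Multi-Attribute Option Search Problem (SMOSP). Taking the inspection order as given, they identified value functions for which a two-threshold policy is optimal. They left the static and dynamic choice of order open, and predicted that simple rules would be optimal under suitable restrictions.

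The classical ordering result is the index rule of Weitzman (1979), in which inspections reveal competing prizes. Choi (2026) shows that a substitutes condition is necessary for an index rule to be optimal at all costs and distributions. Attributes of one option can instead be complements, because several may have to be learned before the decision changes.

Exact results for attributes have accordingly been narrow. Neeman (1995) allows one attribute to be observed per option. Klabjan et al. (2014) solve the sequential problem for two symmetrically distributed attributes, and Olszewski and Wolinsky (2016) also treat two attributes. With more attributes, Gabaix et al. (2006) study a myopic heuristic and Sanjurjo (2017) derives necessary conditions for optimality. Normal attributes are a special case, since one with a larger variance can simulate one with a smaller variance; see Liang et al. (2022) for exact results in a continuous-time normal model.

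A parallel literature studies sequential testing, where attributes are binary and the final decision must be error-free (Ünlüyurt 2025). For a linear threshold function with equal costs and fair attributes, testing by decreasing weight is optimal (Boros and Ünlüyurt 1999, Fiat and Pechyony 2004). Boros and Ünlüyurt solve the larger class of double regular systems. With unrestricted costs and probabilities the problem is NP-hard (Cox et al. 1989) and has a 3-approximation (Deshpande et al. 2014). We know of no earlier hardness result for equal costs alone or for fair attributes alone.

We give two answers to the question of Lim et al. First, for independent attributes and a nondecreasing value function, we define when one attribute *outranks* another. If the attributes can be ranked in this way and costs do not fall as one moves down the ranking, then the ranking is an optimal order among all dynamic policies. The result allows any number of attributes and stopping under uncertainty, and it requires neither symmetric distributions nor additivity. Second, dropping either the ranking condition or the cost condition makes exact optimization PSPACE-hard, even when the costs or probabilities are only slightly perturbed.

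Our pairwise test adapts the comparison of signals in static monotone decision problems due to Lehmann (1988) and Athey and Levin (2018). The new step is to show that this static comparison governs the whole sequential problem, in which each attribute can be used only once.

Section 2 states the model and the ordering rule. Section 3 specializes to additive values, where we characterize the ranking and state the hardness result. Section 4 gives a small case study, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Ordering Problem and Optimal Policy

We formulate the problem in Section 2.1, define the ranking in Section 2.2, and describe the resulting procedure in Section 2.3.

### 2.1. Problem Statement

The DM meets $N$ independent options and may select up to $H$ of them. Rejected options cannot be recalled. Let $v_n^h$ be the optimal expected future reward on reaching option $n$ with $h$ options selected, and let $v_{N+1}^h$ be the status quo reward. Unlike in Lim et al. (2006), the next attribute may be chosen on the basis of everything observed.

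Backward recursion over $(n,h)$ reduces the search to a sequence of *evaluation problems*. In such a problem, one option has attributes $X=(X_1,\dots,X_K)$, inspection costs $c_k\ge0$, and value $f(X)$. After $m$ inspections, rejection yields $r_m$ and selection yields $s_m+f(X)$. The DM maximizes expected reward less inspection costs.

In the SMOSP, $r_m=v_{n+1}^h$ and $s_m=v_{n+1}^{h+1}$, except that $s_0$ is reduced by any charge for selecting an option unseen. Taking the status quo amounts to rejecting all remaining options. We allow arbitrary real *stopping rewards* $r_m$ and $s_m$, which also accommodates costs of delay.

Unless stated otherwise, the attributes are independent, $f$ is Borel and nondecreasing in each argument, and $E|f(X)|<\infty$. Write $X_k=Q_k(U_k)$, where $Q_k$ is the quantile function and the percentiles $U_k$ are independent and uniform on $(0,1)$. Put $\hat f(u)=f(Q_1(u_1),\dots,Q_K(u_K))$.

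A *state* is a vector $u\in(0,1)^I$, where $I$ is the set of inspected attributes. Let $g(u)$ be the expected value of the option in that state. With $m=|I|$, the optimal value satisfies

$$
V(u)=\max\Big\{r_m,\ s_m+g(u),\ \max_{j\notin I}W_j(u)\Big\},\qquad W_j(u)=-c_j+E\,V(u,U_j). \tag{1}
$$

These quantities are finite, because $\hat f(u,\cdot)$ lies between its averages over the boxes below and above $u$, and both averages are integrable. They depend on $u$ only through the attribute values, so using percentiles gives the DM no advantage.

### 2.2. Ranked Policy Definition

For two states with the same inspected set, write $u'\succeq u$ if $\hat f(u',z)\ge\hat f(u,z)$ for all percentiles $z$ of the other attributes. A Borel set $B$ of outcomes of $(U_i,U_j)$ is *favorable* if $u\in B$ and $u'\succeq u$ imply $u'\in B$.

**Definition.** Attribute $i$ *outranks* attribute $j$ if, for every favorable $B$ and every $q\in[0,1]$,

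$$
\Pr[(U_i,U_j)\in B,\ U_i>q]\ \ge\ \Pr[(U_i,U_j)\in B,\ U_j>q]. \tag{2}
$$

In words, good news about the pair is better news about $i$ than about $j$. The definition involves neither costs nor stopping rewards.

**Proposition 1.** *Let the attributes be independent and let $f$ be nondecreasing and integrable. Suppose that $i$ outranks $j$ whenever $i<j$, and that $c_1\le\dots\le c_K$. Then, for all stopping rewards and in every state, it is optimal either to stop or to inspect the uninspected attribute of smallest index.*

*Consequently, if every option in an SMOSP satisfies these conditions, the fixed orders attain the optimal reward over all dynamic ordering policies, for every $N$, $H$, and status quo.*

**Proof.** See Appendix A. □

One might hope to rank attributes simply by risk. The following example shows that this fails.

**Example 1.** Let $X_1$ equal $-1$ or $3$ with probabilities $3/4$ and $1/4$, and let $X_2$ equal $\pm1$ with equal probabilities. Then $X_1$ is a mean-preserving spread of $X_2$. Take $f=1+X_1+X_2$, zero stopping rewards, and $c_1=c_2=0.1$. A wrong decision on any outcome loses at least $3/8$ in expectation, so an optimal policy makes none. It must therefore inspect until it finds a positive attribute or has seen both. The expected cost is $0.175$ when it starts with $X_1$, and $0.15$ when it starts with the less risky $X_2$. □

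Condition (2) can often be checked without calculation.

**Lemma 1.** *Suppose that $\hat f$ is always at least as large when the greater of two percentiles is placed in position $i$ and the smaller in position $j$ as when they are placed the other way round. Then $i$ outranks $j$.*

**Proof.** Let $B$ be favorable. Exchanging the two coordinates preserves probability and maps $B\cap\{U_j>q\ge U_i\}$ into $B\cap\{U_i>q\ge U_j\}$. Adding the probability of $B\cap\{U_i>q,\ U_j>q\}$ to both sides gives (2). □

This hypothesis is a transposition condition of the kind studied by Hollander et al. (1977). It extends the strength order used for Boolean systems. It holds in each of the following cases.

- The value is $\max_kX_k$, and $Q_i\ge Q_j$.
- The value is $\min_kX_k$, and $Q_i\le Q_j$.
- The attributes are i.i.d. in $[0,1]$, and $f$ is a multilinear utility (Keeney and Raiffa 1976),
$$f(x)=\sum_{A}\nu(A)\prod_{k\in A}x_k\prod_{k\notin A}(1-x_k),$$
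where $\nu$ is nondecreasing and $\nu(A\cup\{i\})\ge\nu(A\cup\{j\})$ for all $A$ containing neither $i$ nor $j$.

Under the transposition condition, the attributes may also be correlated through an unobserved overall quality.

**Proposition 2.** *Suppose that, given a real random variable $\Theta$ specific to the option, its attributes are i.i.d. with a bounded density that is positive on a common support and has the monotone likelihood ratio property. Let $f$ be nondecreasing and integrable conditionally on every state. Suppose that for $i<j$, placing the greater of two values in position $i$ rather than $j$ never decreases $f$. If $c_1\le\dots\le c_K$, then the conclusions of Proposition 1 hold.*

**Proof.** See Appendix A. □

### 2.3. Dynamic Programming Procedure

Under the conditions of Proposition 1, the $2^K$ inspected sets in (1) collapse to a chain of $K+1$ sets.

**Step 0.** Index the attributes of each option by rank, and put $v_n^H=v_{N+1}^H$ for all $n$.

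**Step 1.** For $n=N,\dots,1$ and each $h<H$, solve (1) on the sets $\{1,\dots,m\}$ for $m=K,\dots,0$, allowing only attribute $m+1$ to be inspected next. Put $v_n^h=V(\emptyset)$.

By Lemma 3 in Appendix A, the best action moves from rejection through inspection to selection as the state improves in the order $\succeq$. Two cutoffs per step therefore suffice whenever $\succeq$ is complete. This is so for functions of a sum, and for the expectation-monotonic functions of Lim et al. (2006). Their threshold policy, run in rank order, thus solves the dynamic ordering problem.

**Remark 1.** The DM might also choose the order of the options, finishing one before starting another. Each visit is again an evaluation problem, so the same attribute orders remain optimal.

**Remark 2.** Suppose instead that one option is to be chosen, recall and switching between options are free, supports are finite, and only a fully inspected option can be selected. Whittle (1980) proved that if each option has one inspection rule that, with optimal stopping, is best against every constant outside reward, then it is optimal to adopt these rules and follow Gittins indices. Chawla et al. (2024) treat the undiscounted case. Proposition 1, with $s_m$ sufficiently negative for $m<K$, verifies this hypothesis. It therefore solves this variant too, for ranked attributes with aligned costs.

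## 3. Special Case: Additive Value Functions

In this section, $f(x)=\varphi(x_1+\dots+x_K)$ for a nondecreasing $\varphi$. This includes linear rewards, rewards for meeting a target, and arbitrary attitudes toward risk in the value of the option.

### 3.1. Characterization of the Ranking

The ranking can now be based on a condition that involves only two distributions:

$$
\Pr[X_i+X_j>t,\ U_i>q]\ \ge\ \Pr[X_i+X_j>t,\ U_j>q]\qquad\text{for all } t,\ q. \tag{3}
$$

**Lemma 2.** *If (3) holds, then $i$ outranks $j$. Condition (3) holds in each of the following cases.*

*i) $X_i$ dominates $X_j$ in the dispersive order, that is, $Q_i-Q_j$ is nondecreasing.*

*ii) $X_i$ is distributed as $X_j$ plus an independent random variable.*

**Proof.** Apart from the empty and full sets, a favorable set has the form $\{X_i+X_j>t\}$ or $\{X_i+X_j\ge t\}$. Condition (3) covers the first form, and the second follows by taking limits.

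In case i), $Q_i(v)+Q_j(v')\ge Q_i(v')+Q_j(v)$ whenever $v\ge v'$. Lemma 1, applied to the value function $X_i+X_j$, gives (3).

In case ii), realize $Q_i(U_i)=Q_j(U')+Z$, where $U'$ is uniform, $Z$ is independent of $U'$, and $U_j$ is independent of $(U',Z,U_i)$. Put $p(v)=\Pr[Q_i(v)+X_j>t]$. The sum $X_i+X_j$ is symmetric in $U'$ and $U_j$, so the right side of (3) equals $E[p(U_i)\mathbf 1\{U'>q\}]$. Since $p$ is nondecreasing, $\{U_i>q\}$ maximizes the integral of $p(U_i)$ among events of probability $1-q$. That maximum is the left side of (3). □

**Corollary 1.** *Let $X_k=w_kY_k$, where the $Y_k$ are i.i.d. and $w_1\ge\dots\ge w_K\ge0$. If $c_1\le\dots\le c_K$, then inspecting by decreasing weight is optimal among all dynamic policies. This holds for every distribution of $Y_k$ and every nondecreasing $\varphi$ for which $f$ is integrable.*

**Proof.** The difference $Q_i-Q_j$ is $w_i-w_j$ times the quantile function of $Y_1$. Apply Lemma 2 and Proposition 1. □

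At equal costs, Lemma 2 also shows that uniform attributes should be inspected by decreasing range. Binomial scores with a common success probability should be inspected by decreasing number of trials.

Condition (3) cannot be weakened if one ranking is to serve all evaluation problems.

**Proposition 3.** *For independent $X_1,\dots,X_K$, the following are equivalent.*

*i) Condition (3) holds for all $i<j$.*

*ii) For every subset $J$ of the attributes, every bounded nondecreasing $\varphi$, every common cost, and all stopping rewards $(r_m,s_m)$, the order of increasing index is optimal for the option with attribute set $J$ and value $\varphi(\sum_{k\in J}X_k)$.*

**Proof.** Lemma 2 and Proposition 1 show that i) implies ii).

Suppose that (3) fails at $(t,q)$ for some $i<j$. Then $0<q<1$. Take $J=\{i,j\}$, zero costs, and $f=\mathbf 1\{X_i+X_j>t\}$. Let $p_k(v)=E[f\mid U_k=v]$ and $\theta=p_i(q)$. Put $r_1=\theta$ and $s_1=0$, and set all other stopping rewards to $-2$. An optimal policy makes exactly one inspection. Inspecting $k$ yields

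$$
\theta+E(p_k(U_k)-\theta)^+\ \ge\ \theta q+\Pr[X_i+X_j>t,\ U_k>q].
$$

Equality holds for $k=i$, because $p_i$ is nondecreasing. Hence starting with $j$ is strictly better. □

### 3.2. Complexity Without Ranking or Aligned Costs

Corollary 1 settles the order for fair binary attributes with equal costs. We now perturb the costs or the probabilities.

**Proposition 4.** *Fix a rational $\varepsilon\in(0,1]$. Consider the SMOSP with dynamic ordering, $N=H=1$, independent attributes in $\{0,1\}$ with $p_k=\Pr[X_k=1]$, and value $\sum_kw_kX_k$. The weights are positive integers, and all data are rational and given in binary. An optimal action in a given state, and the optimal reward, can be computed in polynomial space. Both tasks are PSPACE-hard under polynomial-time Turing reductions in each of the following cases.*

*a) Every $p_k$ equals $1/2$, and every $c_k$ lies in $[1,1+\varepsilon]$.*

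*b) Every $c_k$ equals $1$, and every $p_k$ lies in $[1/2-\varepsilon,1/2]$.*

*The same statements hold for error-free evaluation of a linear threshold function at minimum expected cost.*

**Proof.** See Appendix B. □

In case a), the attributes are completely ranked and only the cost condition fails. In case b), the cost condition holds for every order. Thus, unless P = PSPACE, neither condition alone yields an optimal rule that can be executed in polynomial time.

## 4. Case Study: Assessing an Applicant

A firm compares one applicant with an incumbent worth 300. There are three independent pass/fail assessments, each passed with probability $1/2$. A work trial contributes 400 to the applicant's value, and each of two references contributes 200. A reference costs 1 to check, and the trial costs either 1 or 8.

A wrong decision on any outcome loses at least $100/8$ in expectation, which exceeds the total inspection cost. The firm therefore makes no errors, and hires exactly when the applicant passes the trial or both references.

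**Table 1. Expected inspection costs.**

| Policy | Trial costs 1 | Trial costs 8 |
|---|---|---|
| Trial, reference, reference | **1.75** | 8.75 |
| Reference, trial, reference | 2.25 | 9.25 |
| Reference, reference, trial | 2.75 | 8.00 |
| Reference; second reference only after a pass; trial if still needed | 2.25 | **7.50** |

At equal costs, Corollary 1 guarantees that the first order is optimal. It remains so if the firm has more applicants, more vacancies, a different incumbent, or assessments scored on any other common scale. When the trial is expensive, importance and cost conflict, and an adaptive policy beats every fixed order.

## 5. Concluding Remarks

For ranked attributes with aligned costs, the freedom to reorder inspections is worth nothing. Observations, the remaining options, and the status quo affect only when the DM should stop. In the setting of Corollary 1, an analyst can prescribe the order from the ranking of the weights alone.

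The hardness result concerns exact optimality and uses exponentially large weights. It does not preclude good approximations. In case a), for instance, the policy that is optimal at unit costs loses at most $\varepsilon$ per inspection. We have not determined the complexity of finding the best fixed order. Nor have we treated searches that allow both switching between options and selection of a partly inspected option.

## Appendix A. Lemmas and Proofs Regarding the Optimal Order

The first lemma adapts Lemmas 3 and 4 of Lim et al. (2006) to dynamic orders.

**Lemma 3.** *If $u'\succeq u$, then $V(u')-V(u)$ and each $W_j(u')-W_j(u)$ lie in $[0,\ g(u')-g(u)]$.*

**Proof.** We use induction on the number of uninspected attributes. For every percentile $v$ of an uninspected attribute $j$, we have $(u',v)\succeq(u,v)$. Integrating the induction hypothesis over $v$ proves the claim for $W_j$. The two stopping payoffs in (1) change by $0$ and by $g(u')-g(u)\ge0$. Thus every term of the maximum changes by an amount in the stated interval, and so does the maximum. □

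**Lemma 4.** *Let $i$ and $j$ be uninspected in state $u$, where $i$ outranks $j$ and $c_i\le c_j$. Suppose that after $j$ is inspected, it is always optimal either to stop or to inspect $i$. Then $W_i(u)\ge W_j(u)$.*

**Proof.** Let $r$ and $s$ be the stopping rewards after one more inspection. On observing $U_j=v$, the DM chooses among

$$
r,\qquad W_i(u,v),\qquad s+g(u,v).
$$

By Lemma 3, the second payoff minus the first, and the third minus the second, are nondecreasing in $v$. Hence there are $0\le q_1\le q_2\le1$ such that rejection is optimal below $q_1$, inspection is optimal between $q_1$ and $q_2$, and selection is optimal above $q_2$.

For $k\in\{i,j\}$, consider the following policy. Inspect $k$. Reject if $U_k\le q_1$, and select if $U_k>q_2$. Otherwise inspect the other attribute of the pair and continue optimally. For $k=j$, this policy earns $W_j(u)$. For $k=i$, it earns at most $W_i(u)$.

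Define two functions of $(U_i,U_j)$ by

$$
Z_1=V(u,U_i,U_j)-r,\qquad Z_2=s+g(u,U_i,U_j)-V(u,U_i,U_j).
$$

Before the costs of $i$ and $j$ are deducted, the policy starting with $k$ earns

$$
r+E[Z_1\mathbf 1\{U_k>q_1\}]+E[Z_2\mathbf 1\{U_k>q_2\}]. \tag{4}
$$

By Lemma 3, all sets $\{Z_l>t\}$ are favorable. The variable $D_l=\mathbf 1\{U_i>q_l\}-\mathbf 1\{U_j>q_l\}$ has mean zero, so (2) gives

$$
E[D_lZ_l]=\int_{-\infty}^{\infty}E[D_l\mathbf 1\{Z_l>t\}]\,dt\ \ge\ 0,\qquad l=1,2. \tag{5}
$$

Thus (4) is at least as large for $k=i$ as for $k=j$. Both policies make the second inspection with probability $q_2-q_1$. Starting with $i$ therefore also saves $(c_j-c_i)(1-q_2+q_1)\ge0$ in costs. □

**Proof of Proposition 1.** We use induction on the number of uninspected attributes. The claim is trivial when at most one remains. Otherwise, let $i$ be the smallest uninspected index, and let $j$ be any other. After $j$ is inspected, $i$ is still the smallest, so the induction hypothesis supplies the assumption of Lemma 4. Hence $W_i(u)\ge W_j(u)$ for every $j$.

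The statement for the SMOSP follows by applying this result at each $(n,h)$. □

**Proof of Proposition 2.** Let states record attribute values, and take expectations in (1) under the posterior. In every state, the uninspected attributes are exchangeable, and their law is unchanged by permuting the observed values. By the monotone likelihood ratio property, the law of the next observation is stochastically nondecreasing in each observed value (Milgrom 1981). It suffices to reestablish Lemma 4.

First, the functions $g$, $V$, $g-V$, $W_j$, and $g-W_j$ are nondecreasing in each observed value. This follows by backward induction. Conditional expectation over the next observation preserves monotonicity, which handles $g$, $W_j$, and $g-W_j$. Then $V$ is a maximum, and $g-V$ a minimum, of nondecreasing functions.

We therefore obtain (4) with $\{U_k>q_l\}$ replaced by $\{X_k\in T_l\}$, for upper intervals $T_1\supseteq T_2$. The comparison of costs is unchanged, by exchangeability.

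Next, compare two states that differ by exchanging the values at $i$ and $j$. They give the same law to future observations, both now and after any common continuation. The proof of Lemma 3 therefore applies to them, and shows that $Z_l(x,x')\ge Z_l(x',x)$ for $x\ge x'$. By exchangeability, the counterpart of the left side of (5) equals

$$
E\big[\mathbf 1\{X_i\in T_l,\ X_j\notin T_l\}\,\big(Z_l(X_i,X_j)-Z_l(X_j,X_i)\big)\big]\ \ge\ 0.
$$

The induction proving Proposition 1 now applies. □

## Appendix B. Lemmas and Proof Regarding Complexity

We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer 1973). The reduction has three parts. We turn a formula into a game, encode the moves of the game as choices of inspection order, and then make the costs nearly equal. Notation in this appendix is local to it, and binary attributes are called *coins*.

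### B.1. A Steering Game

A *steering game* is specified by nonnegative integers $\delta_1,\dots,\delta_n,\tau$ and nonnegative rationals $\rho_k$ with $\sum_k\rho_k\le1$. Bits $x_1,\dots,x_n$ are drawn in order. Knowing the earlier bits, the player picks $y_k\in\{0,1\}$, and then $x_k=y_k$ with probability $2/3$. The payoff is

$$
\Pr\Big[\sum_k\delta_kx_k\ge\tau\Big]-\sum_k\rho_kE x_k. \tag{6}
$$

This is a game against nature (Papadimitriou 1985), played on a source of the type introduced by Santha and Vazirani (1986). The proof below also uses the standard encoding of equations as digits of a subset sum.

**Lemma 5.** *From a quantified Boolean formula, one can construct in polynomial time a steering game in which every optimal strategy has $y_1=1$ if the formula is true, and $y_1=0$ if it is false.*

**Proof.** Let the formula be in prenex form with $\ell\ge1$ variables. The bit $x_1$ is a switch. It is followed, in quantifier order, by one bit for each universal variable and a block of $R=40\ell+41$ bits for each existential variable. A block is read by majority. Then come $\ell+1$ reference bits. Let $x$ denote these first $m$ bits.

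Let $C(x)$ be the value of the quantifier-free part of the formula if $x_1=1$, and the OR of the reference bits if $x_1=0$. Consider the greatest attainable probability that $C(x)=1$.

- Given $x_1=0$, it is $1-3^{-\ell-1}$.
- Given $x_1=1$ and a true formula, it is at least $1-\ell e^{-R/18}\ge1-3^{-\ell-2}$. The player follows a winning existential strategy, and Hoeffding's inequality bounds the chance that a block is misread.
- Given $x_1=1$ and a false formula, it is at most $1-3^{-\ell}$. Each universal bit follows a winning universal strategy with conditional probability at least $1/3$.

It thus suffices to make (6) a positive affine function of $\Pr[C(x)=1]$.

Take a NAND circuit for $C$. Append auxiliary bits consisting of a copy $x'$ of its inputs, and an output bit and a slack bit for each gate. Give each of these $\nu$ bits $b$ a mate $\bar b$, and consider the equations

$$
b+\bar b=1,\qquad o'+o''+2o+t=3.
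$$

There is one equation of the second kind for each gate, with inputs $o',o''$, output $o$, and slack $t$. Every $x'$ extends to exactly one solution. In that solution, exactly $\nu$ of the $2\nu$ auxiliary bits equal 1, and the output bit $o^*$ of the circuit equals $C(x')$.

Let $\Delta_j$ be the left side minus the right side of equation $j$, and put $\Delta=\sum_j10^j\Delta_j$. Since $|\Delta_j|\le3$, we have $\Delta=0$ exactly at solutions. With $\operatorname{bin}(x)=\sum_{k\le m}2^{k-1}x_k$, take the inequality in (6) to be

$$
2^{m+1}\Delta+\operatorname{bin}(x)+\operatorname{bin}(\bar x')+o^*\ \ge\ 2^m.
$$

After constants are moved to the right, it has the required form. It holds if $\Delta>0$ and fails if $\Delta<0$. At a solution it reads $\operatorname{bin}(x)+C(x')>\operatorname{bin}(x')$, so exactly $\operatorname{bin}(x)+C(x)$ solutions satisfy it.

Put $\sigma=(2/9)^\nu$. Let $\rho_k=\sigma2^{k-1}$ for $k\le m$, and let $\rho_k=0$ for the auxiliary bits. Since $\nu\ge m$, we have $\sum_k\rho_k\le1$. The auxiliary bits have nonnegative coefficients and carry no charge, so picking 1 for all of them is optimal. Each solution then has probability $\sigma$, and $\Delta$ is independent of $x$. The payoff is

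$$
\Pr[\Delta>0]+\sigma E[\operatorname{bin}(x)+C(x)]-\sigma E\operatorname{bin}(x)=\Pr[\Delta>0]+\sigma\Pr[C(x)=1].
$$

The first term does not depend on how the first $m$ bits are played. □

### B.2. Encoding Moves as Inspection Orders

Given a game with $n$ bits, introduce $3n$ *core coins*, which are fair for now. Level $k$ consists of *twins* $a_k,b_k$ and a third coin $d_k$. Define

$$
F_{n+1}=1,\qquad F_k=\operatorname{maj}(a_k,\ b_k,\ d_k\vee F_{k+1}),\qquad e_k=2a_k+2b_k+d_k-2.
$$

Then $F_1=1$ exactly when the first nonzero $e_k$ is positive or all $e_k$ vanish.

A *tree* is a deterministic adaptive rule for inspecting coins and stopping. It *evaluates* a function if its observations always determine the value of the function. We define *canonical* trees for $F_k$ recursively, starting from the empty tree for $F_{n+1}$.

1. Inspect one twin, called the *leader*. If it shows 0, inspect the other. If both show 0, stop.
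2. On finding a 1, run a canonical tree for $F_{k+1}$, which may depend on what has been seen. If $F_{k+1}=1$, stop.
3. Otherwise inspect the remaining twin, if any. Then inspect $d_k$ if $a_k\ne b_k$.

Let $q(i)$ be the probability that coin $i$ is inspected. The *profile* of a tree for $F_k$ is

$$
\big(q(d_k),\ q(a_k)+q(b_k),\ \dots,\ q(d_n),\ q(a_n)+q(b_n)\big).
$$

**Lemma 6.** *Among trees evaluating $F_k$, those with lexicographically least profile are exactly the canonical trees.*

**Proof.** We use downward induction on $k$. Fixing the coins at deeper levels induces a tree on level $k$. Consider its pair $(q(d_k),\,q(a_k)+q(b_k))$.

If $F_{k+1}=1$, the induced tree evaluates $a_k\vee b_k$. Its pair is lexicographically at least $(0,3/2)$. Equality holds exactly when it inspects only twins and stops at the first 1.

If $F_{k+1}=0$, it evaluates a majority and must inspect $d_k$ whenever $a_k\ne b_k$. Its pair is at least $(1/2,2)$. Equality holds exactly when it inspects both twins, and then $d_k$ if and only if they differ.

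Canonical trees attain these bounds for every setting of the deeper coins, so a least tree does too. In such a tree, on any input with $(a_k,b_k)\ne(0,0)$, inspection of level $k$ ends at its first 1 if and only if $F_{k+1}=1$. The leaf reached therefore determines $F_{k+1}$.

It follows that each of the six settings of level $k$ with $(a_k,b_k)\neq(0,0)$ induces a tree evaluating $F_{k+1}$. The rest of the profile is thus lexicographically at least $3/4$ times the least profile for $F_{k+1}$. By induction, equality holds exactly when these six trees are canonical and no deeper coin is inspected when $a_k=b_k=0$. Canonical trees attain this bound as well, and hence are least.

Conversely, a least tree meets all the equality conditions. It cannot inspect a deeper coin before a twin has shown 1. After that, it cannot return to level $k$ while $F_{k+1}=1$ remains possible, and it cannot stop before $F_{k+1}$ is determined. A canonical tree for $F_{k+1}$, being least, stops as soon as its value is determined. So the deeper inspections form one uninterrupted canonical tree, and the conditions on level $k$ force the remaining steps. □

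We identify a set of coins with its indicator vector. A set of core coins is *weak* if all its $e_k$ vanish and $\sum_k\delta_ka_k<\tau$. For a tree $T$, let $O(T)$ be the random set of coins that it inspects and finds equal to 1.

**Lemma 7.** *One can compute in polynomial time positive rational prices $\mu_i$ with the following property. Among trees evaluating $F_1$, every minimizer of*

$$
J_0(T)=\sum_i\mu_iq(i)+\Pr[O(T)\text{ is weak}]
$$

*is canonical, and its leaders form an optimal strategy in the steering game, with leader $a_k$ representing $y_k=1$.*

**Proof.** Let $\pi_k=\Pr[F_k=1]$. Then $\pi_{n+1}=1$ and $\pi_k=1/2+\pi_{k+1}/4$. Put $\Lambda=2^{3n+3}$ and

$$
\mu_{d_k}=\Lambda^{2(n-k)+2},\qquad \mu_{b_k}=\Lambda^{2(n-k)+1},\qquad \mu_{a_k}=\mu_{b_k}+\eta_k,\qquad \eta_k=\frac{2\rho_k(3/4)^{n-k+1}}{3\pi_{k+1}}\le\rho_k.
$$

Then $J_0$ is a weighted sum of the profile entries plus the remainder

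$$
\sum_k\eta_kq(a_k)+\Pr[O(T)\text{ is weak}]\ \in[0,2]. \tag{7}
$$

Profile entries are multiples of $2^{-3n}$ in $[0,2]$. An excess in the entry with price $\Lambda^j$ costs at least $8\Lambda^{j-1}$. Later entries and the remainder can save at most $2(\Lambda^{j-1}+\dots+1)<4\Lambda^{j-1}$. By Lemma 6, the minimizers of $J_0$ are the canonical trees that minimize (7).

In a canonical tree, say that a level is *passed* if it is reached and a twin shows 1. Put $x_k=1$ if the first twin found equal to 1 is $a_k$, and put $y_k=1$ if the leader is $a_k$. Whatever the history, a level that is reached is passed with probability $3/4$. Given that it is passed, $x_k=y_k$ with probability $2/3$. Conditional on passing, the bits therefore follow the steering game, and every deterministic strategy arises from a canonical tree. In the next two displays, probabilities and expectations involving $x$ and $y$ refer to that game.

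The set $O(T)$ is weak exactly when all levels are passed and $\sum_k\delta_kx_k<\tau$. Hence

$$
\Pr[O(T)\text{ is weak}]=(3/4)^n\Pr\Big[\sum_k\delta_kx_k<\tau\Big].
$$

Once level $k$ is reached, $a_k$ is skipped exactly when $b_k$ leads, $b_k=1$, and $F_{k+1}=1$. Hence

$$
q(a_k)=(3/4)^{k-1}\big[1-(1-Ey_k)\,\pi_{k+1}/2\big].
$$

Since $Ey_k=3Ex_k-1$, the remainder (7) equals a constant minus $(3/4)^n$ times the payoff (6). □

### B.3. Proof of Proposition 4

Depth-first evaluation of (1) uses polynomial space. The recursion has depth $K$, and all its values have polynomial length, with the product of the input denominators as a common denominator. The same holds for error-free evaluation.

Each state defines an instance of the same kind with a shifted status quo, so an algorithm for optimal rewards yields one for optimal actions. It remains to show that optimal actions decide a quantified Boolean formula.

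Apply Lemmas 5 and 7 to the formula. Call $a_1$ the *correct coin* if the formula is true, and $b_1$ otherwise. Every minimizer of $J_0$ begins with the correct coin.

**Step 1: Costs and probabilities.** Let $1/\gamma$ be $2^{3n}$ times the product of the denominators of the $\eta_k$. All values of $J_0$ are multiples of $\gamma$. Put

$$
A=1+2\sum_i\mu_i,\qquad \zeta=\varepsilon\gamma\,3^{-3n}/A^2,\qquad \kappa=3n+1.
$$

Add $L$ *repair coins* and $L$ *filler coins*, so that $K=3n+2L$. We choose $L$ in Step 5.

Set $\lambda_i=2\zeta\mu_i$ for core coins, $\lambda_i=\zeta$ for repair coins, and $\lambda_i=0$ for fillers. All $\lambda_i$ are at most $\varepsilon$. In case a), take $p_i=1/2$ and $c_i=1+\lambda_i/2$. In case b), take $c_i=1$ and $p_i=1/(2+\lambda_i)$. The data lie in the required ranges, and in both cases $p_i\in[1/3,1/2]$ and $c_i/p_i=2+\lambda_i$.

Whether a coin is inspected is independent of its value. Thus, if $O$ is the set of coins that a policy inspects and finds equal to 1, its expected cost is

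$$
E\sum_{i\in O}(2+\lambda_i). \tag{8}
$$

**Step 2: Weights.** Put $B=1+\sum_k\delta_k+(L+1)\tau$ and $B_k=10^{n-k}B$. Assign the scores

$$
\omega_{a_k}=2B_k+\delta_k,\qquad \omega_{b_k}=2B_k,\qquad \omega_{d_k}=B_k.
$$

Give each repair coin score $\tau$ and each filler score 0, and let $\theta=2\sum_kB_k+\tau$. Consider a set $O$ with core part $O^\circ$ and with $z$ repair coins. Its total score satisfies

$$
\omega(O)-\theta=\sum_ke_kB_k+\Big(\sum_k\delta_ka_k+z\tau-\tau\Big).
$$

The first sum is a multiple of $B$ and has the sign of the first nonzero $e_k$. The term in parentheses is smaller than $B$ in absolute value. Hence $\omega(O)\ge\theta$ exactly when $F_1(O^\circ)=1$ and, in case $O^\circ$ is weak, $z\ge1$.

Let $M=1+\theta+\sum_i\omega_i$ and $S=3^{K+1}K$. Take weights $w_i=2S(M+\omega_i)$. Selection yields $f=\sum_iw_iX_i$, and rejection yields the status quo $v=S(2\kappa M+2\theta-1)$. Then $|f-v|\ge S$ always, and

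$$
f(O)>v\iff |O|>\kappa,\ \text{ or }\ |O|=\kappa\text{ and }\omega(O)\ge\theta. \tag{9}
$$

A wrong decision on one outcome loses at least $3^{-K}S=3K$ in expectation, which exceeds the cost of inspecting everything. The optimal deterministic policies are therefore exactly the cheapest error-free policies. In particular, the rest of the proof also applies to threshold evaluation.

An error-free policy can select only when $f(O)>v$, since all uninspected coins might be 0. For a core set $O^\circ$, define

$$
j(O^\circ)=2\cdot\mathbf 1\{F_1(O^\circ)=0\}+\zeta\Big(2\sum_{i\in O^\circ}\mu_i+\mathbf 1\{O^\circ\text{ is weak}\}\Big).
$$

By (9),

$$
f(O)>v\quad\Longrightarrow\quad\sum_{i\in O}(2+\lambda_i)\ \ge\ 2\kappa+j(O^\circ). \tag{10}
$$

Indeed, at least $\kappa$ coins are always needed. If $F_1(O^\circ)=0$, then $\kappa+1$ are needed. If $O^\circ$ is weak, then either $\kappa+1$ coins or a repair coin is needed.

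**Step 3: The loss from a wrong first coin.** For an arbitrary tree $T$ on the core, let $J(T)=E\,j(O(T))$ under the probabilities $p_i$. Let $J^*$ be its minimum. We claim that

$$
J(T)\ge J^*+\zeta\gamma/2\quad\text{whenever $T$ does not begin with the correct coin.} \tag{11}
$$

The parenthesized expression in $j$ lies in $[0,A]$, and its mean under fair coins is $J_0(T)$. The actual law of the core is within total variation distance $\sum_{i\text{ core}}\lambda_i/4\le\zeta A/4$ of the fair law. The mean therefore changes by at most $\zeta A^2/4\le\gamma/4$.

If $T$ evaluates $F_1$, then $F_1(O(T))$ equals the true value of $F_1$, and so

$$
\big|J(T)-2\Pr[F_1=0]-\zeta J_0(T)\big|\le\zeta\gamma/4.
$$

A wrong first coin puts $J_0(T)$ at least $\gamma$ above its minimum. This proves (11) for such trees.

If $T$ does not evaluate $F_1$, monotonicity gives an outcome on which $F_1=1$ but $F_1(O(T))=0$. Hence $J(T)\ge2\Pr[F_1=0]+2\cdot3^{-3n}$. On the other hand, $J^*\le2\Pr[F_1=0]+\zeta A$. Since $\zeta\gamma/2\le\zeta A\le3^{-3n}$, (11) follows.

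**Step 4: An upper bound on the optimal cost.** Let $\mathcal G$ be the event that at least one repair coin and at least $\kappa+1$ fillers equal 1. This event is independent of the core, and it implies $f>v$.

Consider the following error-free policy. Run a core tree attaining $J^*$. If the resulting set is weak, inspect repair coins until a 1 appears. Then inspect fillers until $f(O)>v$. If either supply runs out, inspect everything.

At most $\kappa$ ones are found before the fillers are reached, so on $\mathcal G$ this policy attains equality in (10). By (8), the optimal cost is at most

$$
\Pr[\mathcal G]\,(2\kappa+J^*)+3K\Pr[\mathcal G^c]. \tag{12}
$$

**Step 5: Reading off the answer.** Run any optimal deterministic policy. Answer 1 to each inspection outside the core, until the policy requests a core coin or stops. At most $\kappa+1$ answers are given, because an optimal policy stops after seeing $\kappa+1$ ones. The event $\mathcal E$ that these answers are the true values depends only on coins outside the core, and it has probability at least $3^{-\kappa-1}$.

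Suppose that this run does not end with a request for the correct coin. Fixing all coins outside the core turns the policy into a core tree. On $\mathcal E$, that tree does not begin with the correct coin. By (8), (10), and (11), the policy costs at least

$$
\Pr[\mathcal G]\,(2\kappa+J^*)+\Pr[\mathcal E\cap\mathcal G]\,\zeta\gamma/2.
$$

We have $\Pr[\mathcal G^c]\le(2/3)^L+(L+1)^\kappa2^{-L}$. This lower bound on the cost therefore contradicts (12) as soon as

$$
(3K+1)\big[(2/3)^L+(L+1)^\kappa2^{-L}\big]<3^{-\kappa-1}\zeta\gamma/2.
$$

The numbers $\kappa$, $\zeta$, and $\gamma$ do not depend on $L$, and both $\kappa$ and $\log(1/(\zeta\gamma))$ are polynomial in the size of the formula. The least $L$ satisfying this inequality is thus polynomial, and the whole instance can be constructed in polynomial time.

At most $\kappa+2$ optimal actions now identify the correct coin, and hence decide the formula. □
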